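# Kernel Descent Is Asymptotically Optimal on Randomized Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main expense in training a variational quantum algorithm is the number of circuit evaluations. Kernel descent, an optimizer due to Simon, Eble and Radons, was observed to use these evaluations better than two competitors on randomized circuits. We determine how well *any* optimizer can do on scrambling circuits that end in a Haar-random unitary, and we show that kernel descent attains this limit. Let the circuit have $m$ parameters, and let the budget be the cost of one iteration of order $L$, where $1\ll L\ll m$. The lowest attainable energy then lies $\sqrt{m(\log L+\log\log L+1+o(1))}$ standard deviations below the mean. A single iteration of kernel descent reaches this energy once one constant in its kernel is changed. The unchanged kernel loses at most a factor $7/6$ in the order. The same law holds under shot noise, with the budget multiplied by the Hilbert space dimension.

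## 1 INTRODUCTION

A variational quantum algorithm (VQA) searches for circuit parameters that minimize the expected value of an observable. The search is directed by a classical optimizer, which learns about the objective function only by running the circuit. Optimizers are therefore compared by the energy they reach with a given number of circuit evaluations.

Kernel descent [1] interpolates the objective function on a sparse grid around the current point and then minimizes the interpolant classically. Its order $L$ determines the size of the grid, which is roughly $(m/L)^L$ for $m$ parameters. In experiments on thousands of randomized circuits, orders one and two did better than gradient descent and quantum analytic descent [2]. The theory in [1] describes the interpolation error as the displacement tends to zero. It leaves open which energy an order-$L$ approximation can deliver, and whether the same evaluations would be better spent on many cheap adaptive steps.

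In this article we answer both questions asymptotically. We find the lowest energy that an adaptive algorithm can reach on a randomized circuit, for budgets ranging from large powers of $m$ to $e^{o(m)}$. Three consequences follow.

- What any algorithm achieves with $N$ evaluations, one non-adaptive iteration of kernel descent achieves with $N^{1+o(1)}$ evaluations. This uses the grid of [1] and a slightly different kernel. With the original kernel, $N^{7/6+o(1)}$ evaluations suffice.
- Reaching a fraction $\gamma\in(0,1)$ of the global minimum takes $N_\gamma$ exact evaluations, where
$$\log N_\gamma=(1+o(1))\,\frac{1-\gamma^2}{e\gamma^2}\,(\pi m\log m)^{\gamma^2}.$$
- On $n$ qubits, the same task takes $2^nN_\gamma^{1+o(1)}$ measurement shots. The first factor is the familiar cost of a barren plateau. The second remains when precision is free.

We count circuit evaluations only. The classical minimization of the interpolant is not claimed to be efficient.

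**Content and Structure:** Section 2 fixes the model, states the main theorem and relates it to earlier work. Section 3 contains the proof, and Section 4 lists open questions. The reduction from circuits to Gaussian fields is carried out in the appendix.

## 2 ALGORITHM

### 2.1 Setting

Let $d=2^n$ and $\mathbb T^m=(\mathbb R/2\pi\mathbb Z)^m$, with Euclidean distance and Lebesgue measure $\operatorname{vol}$. We use the circuits of [1] and absorb the last unitary into the observable:
$$f(\theta)=\langle\psi(\theta)|M|\psi(\theta)\rangle,\qquad |\psi(\theta)\rangle=R_m(\theta_m)C_m\cdots R_1(\theta_1)C_1|0\rangle^{\otimes n}.$$
Here $R_j(t)=e^{-itG_j/2}$, each $G_j$ is Hermitian with eigenvalues $\pm1$, and $M=C_{m+1}^\dagger PC_{m+1}$. The matrix $P$ is a non-identity Pauli string, and $C_{m+1}$ is Haar-random. Each value of $f$ has mean zero and variance $1/(d+1)$. We therefore state the task as maximizing
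$$F=-\sqrt d\,f.$$

An *algorithm* knows $\psi$ but has access to $M$ only through queries. An *exact evaluation* at $x$ returns $f(x)$. A *shot* at $x$ returns a measured eigenvalue $\pm1$, whose mean is $f(x)$. The queries and the output $\hat\theta$ may be arbitrary measurable, randomized functions of the earlier answers. By the parameter-shift rules, this includes gradient descent, ADAM, natural gradient descent, quantum analytic descent and iterated kernel descent.

Throughout, $m\to\infty$, and the integer $L=L(m)$ satisfies $L\to\infty$ and $L/m\to0$. Let $Q$ be the set of points in $\{0,\pm\frac{2\pi}3\}^m$ with at most $L$ non-zero entries, and let $D=|Q|$. Since $(m/L)^L\le D\le(2em/L)^L$,
$$\log D=(1+o(1))L\log(m/L)=o(m),\qquad me^L=D^{o(1)}.\tag{1}$$

Define
$$K(x,z)=\prod_{j=1}^m\cos^2\frac{x_j-z_j}2,\qquad \zeta=\max_{x,z}\Big||\langle\psi(x)|\psi(z)\rangle|^2-K(x,z)\Big|.$$
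Our assumption on the ansatz is
$$d\ge D^4\quad\text{and}\quad\zeta\le D^{-3/2}.\tag{A}$$
Some condition on $d$ is necessary, because $d^2$ exact evaluations determine $f$.

**Lemma 1.** *Assumption (A) holds with probability tending to one in both of the following cases.*

*(a) $C_1,\dots,C_m$ are independent and Haar-random, the $G_j$ are traceless, and $n\ge4\log_2D$.*

*(b) $C_1,\dots,C_m$ are arbitrary, the $G_j$ are independent uniformly random non-identity Pauli strings, and $n\ge3m$.*

The proof is in the appendix. Case (a) includes $n=m$, as in the randomized experiments of [1]. Case (b) includes the gates $C_1,\dots,C_m$ and the generators used there. In both cases our last unitary is Haar-random, whereas [1] uses a single random layer.

### 2.2 Technical preliminaries

The letter $C$ without an index denotes a positive absolute constant that may change from line to line. "With high probability" means with probability tending to one. A variable $X$ is *$\sigma$-subgaussian* if $\mathbb Ee^{\beta X}\le e^{\beta^2\sigma^2/2}$ for all real $\beta$. The volume $b(\epsilon)$ of a Euclidean ball of radius $\epsilon$ satisfies
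$$b(\epsilon)^{2/m}=(1+o(1))\,2\pi e\epsilon^2/m.\tag{2}$$

Let $H$ be the space of real trigonometric polynomials of degree at most one in each variable. It contains $f$. We use three standard facts.

**(F1)** Bernstein's inequality gives $|g(x)-g(z)|\le\|g\|_\infty\|x-z\|_1$ for $g\in H$. Hence $\|g\|_\infty$ is at most twice the maximum of $|g|$ on a grid of $(Cm)^m$ points. If a random $g\in H$ has $\sigma$-subgaussian values, it follows that $\mathbb E\|g\|_\infty^2\le C\sigma^2m\log m$.

**(F2)** Consider a real function of independent Haar unitaries that is $\Lambda$-Lipschitz for the $\ell^2$-sum of the Hilbert–Schmidt metrics. After centering, it is $C\Lambda/\sqrt d$-subgaussian [14].

**(F3)** If two Gaussian processes have the same mean function and the first has increments of smaller variance, then it has the smaller expected maximum (Sudakov–Fernique, see [15]). The variance of the maximum of a Gaussian process is at most its largest pointwise variance.

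For $c\in\{0,\frac13\}$ put
$$a(t)=1-(1+c)\sin^2(t/2),\qquad K_c(x,z)=\prod_ja(x_j-z_j).$$
Then $K_{1/3}$ is the kernel of [1], with factor $\tilde a(t)=(1+2\cos t)/3$, and $K_0=K$. Each of them is the reproducing kernel of an inner product on $H$.

For $g\in H$, let $Tg$ be the orthogonal projection of $g$ onto the span of the functions $K_c(q,\cdot)$, $q\in Q$. Equivalently, $Tg$ is the element of this span that agrees with $g$ on $Q$. Write $\mathrm{ev}_t$ for evaluation at $t$, and $[z^k]$ for the coefficient of $z^k$.

**Lemma 2.** *We have*
$$Tg(\theta)=\sum_{k=0}^L[z^k]\Big(\bigotimes_{j=1}^m\big(a(\theta_j)\mathrm{ev}_0+z(\mathrm{ev}_{\theta_j}-a(\theta_j)\mathrm{ev}_0)\big)\Big)g.\tag{3}$$
*Moreover, $Tg(\theta)=\sum_{q\in Q}\lambda_q(\theta)g(q)$ with $\|\lambda(\theta)\|_2\le(L+1)e^{\|\theta\|^2/6}$.*

*Proof.* In one variable, $\Pi g=g(0)a$ is the orthogonal projection onto the span of $a$. The three translates of $a$ by $0,\pm2\pi/3$ span the whole space. The range of $T$ is therefore spanned by the product functions with at most $L$ factors different from $a$. Hence
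$$T=\sum_{|S|\le L}(I-\Pi)^{\otimes S}\otimes\Pi^{\otimes S^c},$$
which is (3).

By [1, Lemma 2], $\mathrm{ev}_t=\sum_q\tilde a(t-q)\mathrm{ev}_q$ and $\sum_q\tilde a(t-q)^2=1$, where $q$ runs over $0,\pm2\pi/3$. For $|z|=1$, the weights of one factor in (3) thus have squared norm
$$|a+z(\tilde a-a)|^2+1-\tilde a^2.$$
This equals $1$ if $c=\frac13$. If $c=0$ and $y=\sin^2(t/2)$, it is at most
$$(1-2y/3)^2+1-(1-4y/3)^2\le1+t^2/3.$$
Multiply over the coordinates and apply Cauchy's estimate to each of the $L+1$ coefficients. ∎

### 2.3 Strategy

We spend the whole budget on one approximation and trust it on a region whose radius grows with $L$. The best value in such a region turns out to be determined by its volume. The main step of the proof shows that no choice of $D$ queries is informative on a set of essentially larger volume. A martingale argument then shows that choosing the queries adaptively does not help.

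### 2.4 Description of the algorithm

Assumption (A) is invariant under translations, so we take $0$ as the initial point. Set
$$\kappa=\frac2{2+c},\qquad r^2=2\kappa L(1-L^{-1/4}),\qquad B=\{\theta:\|\theta\|\le r,\ \|\theta\|_\infty\le2\}.$$
Thus $\kappa=1$ for $K_0$, and $\kappa=6/7$ for the kernel of [1].

> **Algorithm 1 (one iteration of kernel descent).**
> 1. Evaluate $f$ at the $D$ points of $Q$.
> 2. Form the interpolant $Tf$.
> 3. Return a minimizer $\theta^{\mathrm{KD}}$ of $Tf$ on $B$.

Let
$$E(t)=\sqrt{m(\log t+\log\log t+1)}.$$

**Theorem 3.** *Assume (A) and fix $\eta\in(0,1)$. Each of the following holds with high probability.*

*(i) The output of any given algorithm that uses at most $D$ exact evaluations, or at most $2^nD$ shots, satisfies*
$$F(\hat\theta)\le E((1+\eta)L).$$

*(ii) The output of Algorithm 1 satisfies*
$$F(\theta^{\mathrm{KD}})\ge E((1-\eta)\kappa L).$$
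*This remains true if each evaluation is replaced by the average of $2^n\lceil m^3e^L\rceil=2^nD^{o(1)}$ shots.*

*(iii) The global optimum is positive and satisfies*
$$\Big|\frac1m\Big(\max_{\mathbb T^m}F\Big)^2-\log(\pi m\log m)\Big|\le\eta.$$

Since $L$ may grow arbitrarily slowly, the theorem also describes polynomial budgets. By a diagonal argument, the inequalities in (i) and (ii) hold with probability at least $1-\eta$ for every fixed $L\ge L_0(\eta)$ and all large $m$.

**Corollary 4.** *Fix $\gamma\in(0,1)$, and take either ensemble of Lemma 1, with $n\ge m$ in case (a). Let $N_\gamma$ be the least number of exact evaluations with which some algorithm achieves $f(\hat\theta)\le\gamma\min f$ with probability at least $\frac12$. Let $S_\gamma$ be the least number of shots. Then*
$$\log N_\gamma\sim\log\frac{S_\gamma}{2^n}\sim\frac{1-\gamma^2}{e\gamma^2}(\pi m\log m)^{\gamma^2}.$$
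*Algorithm 1 with $c=0$ attains both rates.*

*Proof.* Define $L_\gamma$ by $eL_\gamma\log L_\gamma=(\pi m\log m)^{\gamma^2}$. By (iii), $\gamma\max F=E((1+o(1))L_\gamma)$ in probability. Apply (i) with $L=\lfloor(1-2\eta)L_\gamma\rfloor$ and (ii) with $L=\lceil(1+2\eta)L_\gamma\rceil$, and let $\eta\to0$. The formula follows from (1), because $\log(m/L_\gamma)\sim(\gamma^{-2}-1)\log L_\gamma$. ∎

### 2.5 Comparison with existing approaches

**Local approximations.** The interpolants of [1, 3] come with error estimates near the base point. Guarantees on small patches of general landscapes are given in [4, 5]. For instance, the general uniform guarantee in [4] holds on cubes of side $O(1/m)$. These works do not compare the resulting energy with that of all other optimizers. For our random objective functions, the approximation is uniformly accurate at the scale of $E(L)$ up to Euclidean radius about $\sqrt{2L}$, independently of $m$.

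**Obstructions to training.** Barren plateaus [6] force optimizers to use exponentially many shots, even if they avoid gradients [7]. Such arguments concern precision, and an exact evaluation can be far more informative than a shot [8]. Anschuetz and Kiani [9] exhibit poor local minima and prove lower bounds for queries with a non-zero tolerance. Theorem 3 allows exact answers and has matching bounds.

**Gaussian landscapes.** Outputs of Haar-random circuits are known to be asymptotically Gaussian [10]. On high-dimensional Gaussian functions, Benning and Döring [11] describe gradient span algorithms, and Huang and Sellke [12] find the threshold for Lipschitz algorithms on spin glasses. We restrict only the number of queries. The expression $\log p+\log\log p+1$ is also the large-$p$ expansion of the squared ground state energy of the spherical $p$-spin model computed in [13]. Our formulas for maxima, including (iii), are analogues of that result. To our knowledge, the bound (i) and its attainment in (ii) are new.

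## 3 ANALYSIS

For fixed $t>0$ we have $E(tL)^2=E(L)^2+m(\log t+o(1))$. Errors of size $o(\sqrt{m/\log L})$ therefore do not affect (i) and (ii). We call such errors *negligible*.

### 3.1 Setup for randomized circuits and observables

Let $\varphi(t)=(1,\cos t,\sin t)/\sqrt2$ and $\phi(x)=\bigotimes_j\varphi(x_j)$. If $g$ is a standard Gaussian vector, then
$$Z(x)=\langle g,\phi(x)\rangle$$
is a random element of $H$ with covariance $K$.

More generally, an *admissible field* is a random element of $H$ of the form $Y(x)=\langle g,\phi'(x)\rangle$, where the $\phi'(x)$ are unit vectors with
$$|\langle\phi'(x),\phi'(z)\rangle-K(x,z)|\le D^{-3/2}.$$
A *Gaussian algorithm* adaptively observes either at most $D$ exact values of $Y$, or at most $dD$ values with independent centered Gaussian errors of variance $\sigma^2=2d/\pi$.

**Lemma 5.** *Assume (A).*

*(a) The expected maxima of $F$, $F-TF$ and $TF-F$ on $B$, and that of $F$ on $\mathbb T^m$, change by $o(1)$ when $F$ is replaced by $Z$.*

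*(b) For every algorithm as in Theorem 3(i), there are an admissible field $Y$ and a Gaussian algorithm with output $\hat\theta'$ such that, uniformly in $y$,*
$$\mathbb P[F(\hat\theta)>y]\le\mathbb P[Y(\hat\theta')>y-m^{1/3}]+o(1).$$

The proof is in the appendix.

### 3.2 Quality of the local approximations

**Lemma 6.** $\mathbb E\max_B|Z-TZ|\le CL^{3/2}e^{-L^{1/4}}\sqrt m$.

*Proof.* Put $u_z(t)=a(t)\varphi(0)+z(\varphi(t)-a(t)\varphi(0))$. By (3), $(Z-TZ)(\theta)=\langle g,\chi(\theta)\rangle$, where
$$\chi(\theta)=\sum_{k>L}[z^k]\bigotimes_ju_z(\theta_j).$$

Let $h=L^{-1/2}$ and $|z|=R=1+h$. For $|t|\le2$ we have $a(t)\ge0$. Write $y=\sin^2(t/2)\le t^2/4$. Splitting $u_z(t)$ into its components parallel and orthogonal to $\varphi(0)$ gives
$$\begin{aligned}\|u_z(t)\|^2&\le(a+Rcy)^2+R^2(2y-y^2)\\&\le1+2y\big(c(R-1)+R^2-1\big)\\&\le\exp\big(t^2h(1+h)/\kappa\big).\end{aligned}$$
For $\theta\in B$, the product of the norms $\|u_z(\theta_j)\|$ over any set of coordinates is therefore at most
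$$U:=\exp\big(\sqrt L+1-L^{1/4}\big)\le CR^Le^{-L^{1/4}}.$$

We also have $\|u_z'(t)\|\le C$ and $|\langle u_z(t),u_z'(t)\rangle|\le C|t|$, since this inner product is smooth and vanishes at $t=0$. For a unit direction $v$, the product rule yields
$$\Big\|\partial_v\bigotimes_ju_z(\theta_j)\Big\|^2\le CU^2\Big(\sum_jv_j^2+\Big(\sum_j|v_j\theta_j|\Big)^2\Big)\le CLU^2.$$
Cauchy's estimate now gives
$$\|\partial_v\chi\|\le C\sqrt L\,U\sum_{k>L}R^{-k}\le CLe^{-L^{1/4}}.$$
As $B$ is convex, this bounds the Lipschitz constant of $\chi$ on $B$. Comparison with a linear Gaussian process by (F3) gives $\mathbb E\max_B\langle g,\chi\rangle\le CLe^{-L^{1/4}}r\sqrt m$. The claim follows by symmetry, since $\chi(0)=0$. ∎

### 3.3 Performance of kernel descent

The next lemma bounds the best value in a region in terms of its volume. The proof plants a peak by a Gaussian shift, as in Talagrand's proof of the dual Sudakov inequality [16].

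**Lemma 7.** *Let $\Omega'\subseteq\Omega\subseteq\mathbb T^m$ be compact, and suppose that $\Omega$ contains all points within distance $1$ of $\Omega'$. If $\Xi:=m\operatorname{vol}(\Omega')^{2/m}/(4\pi)\to\infty$, then*
$$\mathbb E\max_\Omega Z\ge\sqrt{m\big(\log(\Xi\log\Xi)-o(1)\big)}.$$

*Proof.* Fix $\eta\in(0,1)$ and set
$$s^2=\log(\Xi\log\Xi)-1-3\eta,\qquad u=s\sqrt m,\qquad\omega=\frac{\sqrt m}{2s},\qquad\epsilon=\frac{\sqrt2(1+\eta)}s.$$
Since $\Xi\le\pi m$, we have $s=o(\omega)$. Suppose that, along a subsequence,
$$\mathbb E\max_\Omega Z\le\sqrt{m(s^2+1-\eta)}\le u+(1-\eta)\omega.\tag{4}$$
For $x\in\Omega'$ let $Z_x=Z+uK(x,\cdot)$. We show that, with high probability and uniformly in $x$, every maximizer of $Z_x$ on $\Omega$ lies within distance $\epsilon$ of $x$.

*A high value near $x$.* The variables $Z(x),\partial_1Z(x),\dots,\partial_mZ(x)$ are independent, with variances $1,\frac12,\dots,\frac12$. Put $v=\nabla Z(x)/u$ and $w_j=2\arctan v_j$. Then $2s^2\|v\|^2\to1$ in probability, so $x+w\in\Omega$ with high probability.

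Given $Z(x)$ and $\nabla Z(x)$, the value $Z_x(x+w)$ has variance at most one. Since the covariance of $Z(x+w)$ and $\partial_jZ(x)$ at a fixed $w$ is $K(0,w)\tan(w_j/2)$, its conditional mean is
$$\frac{u+Z(x)+2u\|v\|^2}{\prod_j(1+v_j^2)}\ge u(1-\|v\|^2)(1+2\|v\|^2)-|Z(x)|.$$
Hence $\max_\Omega Z_x\ge u+(1-o(1))\omega$ with high probability.

*Distances between $\epsilon$ and $s/2$.* For $w\in[-\pi,\pi]^m$ we have $K(0,w)\le e^{-\|w\|^2/4}$. The increments of $Z$ are dominated by those of $\langle\xi,w\rangle/\sqrt2$, where $\xi$ is standard Gaussian. Write $\|w\|=\sqrt2\,t/s$. By (F3), the expected maximum of $Z_x$ at these distances is at most
$$u+2\omega\max_{1+\eta\le t\le s^2/2}\Big[t-s^2\big(1-e^{-t^2/(2s^2)}\big)\Big]+O(s).$$
For $t\le4$, the bracket equals $t-t^2/2+o(1)\le(1-\eta^2)/2+o(1)$. For $t\ge4$, it is at most $t-\min(t^2/4,s^2/2)\le0$. The expected maximum is thus at most $u+(1-\eta^2+o(1))\omega$.

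*Distances above $s/2$.* Here $Z_x\le\max_\Omega Z+ue^{-s^2/16}$. By (4), the right side has expectation at most $u+(1-\eta+o(1))\omega$.

The last two maxima have variance at most one, which proves the assertion about the maximizers.

Let $\mathcal A_x$ be the set of functions whose maximizers on $\Omega$ all lie within distance $\epsilon$ of $x$. Shift $g$ by $u\phi(x)$ and restrict to the event $Z(x)\le0$. For large $m$ this gives
$$\mathbb P[Z\in\mathcal A_x]=\mathbb E\big[\mathbf 1_{Z_x\in\mathcal A_x}e^{-uZ(x)-u^2/2}\big]\ge\tfrac14e^{-u^2/2}.$$
For each realization of $Z$, the set of $x$ with $Z\in\mathcal A_x$ has volume at most $b(\epsilon)$. Integration over $\Omega'$ gives $\operatorname{vol}(\Omega')\le4e^{u^2/2}b(\epsilon)$. By (2),
$$\Xi\le(1+o(1))\frac{(1+\eta)^2e^{s^2+1}}{s^2}=(1+o(1))(1+\eta)^2e^{-3\eta}\,\Xi.$$
This is a contradiction. As $\eta$ was arbitrary, the lemma follows. ∎

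*Proof of Theorem 3(ii).* Take $\Omega=B$ and $\Omega'=\{\|\theta\|\le r-1,\ \|\theta\|_\infty\le1\}$.

To estimate the volume of $\Omega'$, fix a small $\delta>0$. Draw independent centered Gaussian coordinates of variance $v=(1-\delta)r^2/m=o(1)$, each conditioned to lie in $[-1,1]$. By Chebyshev's inequality, $(1-2\delta)r^2\le\|\theta\|^2\le(r-1)^2$ with high probability. On this set the density is at most
$$(1+o(1))^m(2\pi v)^{-m/2}e^{-(1-2\delta)m/2}.$$
Letting $\delta\to0$ shows that $\operatorname{vol}(\Omega')^{2/m}\ge(1-o(1))2\pi er^2/m$, that is, $\Xi\ge(1-o(1))e\kappa L$.

By Lemmas 7 and 5(a), $\mathbb E\max_BF\ge E(\kappa L)$ up to a negligible error. This maximum is $2\sqrt d$-Lipschitz in $C_{m+1}$, so its fluctuations are $O(1)$ by (F2). The function $F-TF$ vanishes at $0$, so Lemmas 6 and 5(a) show that $\mathbb E\max_B|F-TF|$ is negligible. The claim for exact evaluations follows from
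$$F(\theta^{\mathrm{KD}})\ge\max_BF-2\max_B|F-TF|.$$

With shots, the errors in the values $F(q)$ are, given $M$, independent and $(m^3e^L)^{-1/2}$-subgaussian. By Lemma 2, their interpolant has $Cm^{-3/2}$-subgaussian values on $B$, and its expected supremum norm on $\mathbb T^m$ is at most $C^m$. By (F1), we may replace $B$ by a net of $e^{Cm^2}$ points at a cost of $o(1)$. The expected maximum modulus on this net is $O(m^{-1/2})$, which is negligible. ∎

### 3.4 Performance of arbitrary algorithms

We first bound the volume of the set on which a given amount of information says anything about an admissible field.

**Lemma 8.** *Let $\phi'$ belong to an admissible field, and let $0\preceq\Pi\preceq I$ with $\operatorname{tr}\Pi\le2D$. Uniformly in $\Pi$ and in $\delta\in[D^{-1/3},1]$,*
$$\operatorname{vol}\{x:\langle\phi'(x),\Pi\phi'(x)\rangle\ge\delta\}^{2/m}\le(1+o(1))\frac{4\pi eL}m\Big(\frac2\delta\Big)^{2L^{-3/4}}.$$

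By (2), the leading factor is exactly that of a ball of radius $\sqrt{2L}$.

*Proof.* Set
$$\ell=\log(m/L),\qquad p=1+\frac{L^{-1/4}}\ell,\qquad A=\frac m{2L^{3/4}}.$$
For a non-empty compact $S\subseteq\mathbb T^k$, let $\Gamma(S)$ be the minimum of $\operatorname{tr}\rho^p$ over all convex combinations $\rho$ of the projectors $\phi(x)\phi(x)^\top$, $x\in S$. Define
$$\lambda(t)=\tfrac12\sin^2(t/2),\qquad\Theta(t)=\lambda(t)^p+(1-\lambda(t))^p,\qquad J=\int_0^{2\pi}\Theta(\min(t,1))^A\,dt.$$
The function $\Theta$ decreases on $[0,\pi]$.

*Step 1.* We prove by induction on $k$ that
$$\operatorname{vol}(S)\le J^k\,\Gamma(S)^{-A}.\tag{5}$$
For $k=0$, both sides equal one. For $k\ge1$, let $S_s$ be the slice of $S$ with first coordinate $s$. We claim that two non-empty slices satisfy
$$\Gamma(S)\le\Theta(\operatorname{dist}(s,s'))\max(\Gamma(S_s),\Gamma(S_{s'})).\tag{6}$$

The argument for (6) follows King [17]. Let $\rho_s,\rho_{s'}$ be minimizers for the two slices, and let $R$ be the matrix with columns $\varphi(s)/\sqrt2$ and $\varphi(s')/\sqrt2$. Then
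$$\rho=(R\otimes I)(\rho_s\oplus\rho_{s'})(R\otimes I)^\top$$
is one of the convex combinations defining $\Gamma(S)$. The Lieb–Thirring inequality states that $\operatorname{tr}(X^{1/2}WX^{1/2})^p\le\operatorname{tr}(X^pW^p)$ for $X,W\succeq0$ and $p\ge1$. It gives
$$\operatorname{tr}\rho^p\le\operatorname{tr}\big[(\rho_s^p\oplus\rho_{s'}^p)\big((R^\top R)^p\otimes I\big)\big].$$
The matrix $R^\top R$ has eigenvectors $(1,\pm1)$, with eigenvalues $1-\lambda$ and $\lambda$ evaluated at $\operatorname{dist}(s,s')$. Both diagonal entries of its $p$-th power are therefore $\Theta/2$. This proves (6).

Let $h(s)=\operatorname{vol}(S_s)$, and suppose that $\{h>y\}$ has measure greater than $t$, where $y>0$. This set contains two points at distance at least $\min(t,1)$, since otherwise it would lie in an arc of length at most $t$. By (6) and the induction hypothesis,
$$y\le\Theta(\min(t,1))^AJ^{k-1}\Gamma(S)^{-A}.$$
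The right side thus bounds the decreasing rearrangement of $h$ at $t$. Integration over $t\in[0,2\pi]$ gives (5).

*Step 2.* We estimate $J$ using $\Theta\le\exp(-\lambda(1-\lambda^{p-1}))$. Let $t_0=\ell\sqrt{L/m}=o(1)$.

For $t\le t_0$, we have $\lambda=(1+o(1))t^2/8$ and $\log(1/\lambda)\ge(1-o(1))\ell$. Thus $1-\lambda^{p-1}\ge(1-o(1))L^{-1/4}$, and
$$\Theta(t)^A\le\exp\Big(-(1-o(1))\frac{mt^2}{16L}\Big).$$
This range contributes at most $(1+o(1))\sqrt{4\pi L/m}$ to $J$.

For $t_0\le t\le2\pi$, the bound $\lambda\le\frac12$ gives $1-\lambda^{p-1}\ge(p-1)/C$. The integrand is then at most $\exp(-mt^2/(CL\ell))$. This range contributes at most $C\sqrt{L\ell/m}\,e^{-\ell/C}=o(\sqrt{L/m})$. Hence
$$J^2\le(1+o(1))\,4\pi L/m.\tag{7}$$

*Step 3.* Let $S$ be the set in the lemma, which we may assume to be non-empty. Let $\nu$ be a finitely supported probability measure on $S$. Let $\rho$ and $\rho'$ be the $\nu$-averages of the projectors onto $\phi(x)$ and $\phi'(x)$. Their non-zero eigenvalues are those of the two Gram matrices with weights $\sqrt{\nu_x\nu_z}$. These matrices differ by at most $D^{-3/2}$ in operator norm.

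Since $\operatorname{tr}(\Pi\rho')\ge\delta$, the $2D$ largest eigenvalues of $\rho'$ sum to at least $\delta$. Those of $\rho$ therefore sum to at least $\delta-2D^{-1/2}\ge\delta/2$. Hölder's inequality gives
$$\Gamma(S)\ge(\delta/2)^p(2D)^{1-p}.$$
By (1), $(2D)^{2A(p-1)/m}=e^{1+o(1)}$. Substituting these bounds and (7) into (5), and using $p\le2$, proves the lemma. ∎

To pass from volumes to the value at one point, we perturb that point.

**Lemma 9.** *Let $Y$ be admissible, and let $\hat\theta$ be a random point that may depend on $Y$. Let $X=\hat\theta+w$, where $w$ is independent and uniform in the ball of radius $\epsilon\le1$. Then, uniformly in $y$,*
$$\mathbb P\big[e^{-\epsilon^2/4}Y(\hat\theta)>y+2m^{1/3}\big]\le3m\,\mathbb P[Y(X)>y]+o(1).$$

*Proof.* Let $w'$ be an independent copy of $w$. We have $K(0,v)=e^{-\|v\|^2/4}+O(\sum_jv_j^4)$, and
$$\mathbb E\sum_jw_j^4=O(1/m),\qquad\mathbb E(\epsilon^2-\|w\|^2)=O(1/m),\qquad\mathbb E|\langle w,w'\rangle|=O(m^{-1/2}).$$
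Thus $\mathbb EK(0,w)=e^{-\epsilon^2/4}+O(1/m)$ and $\mathbb EK(w,w')=e^{-\epsilon^2/2}+O(m^{-1/2})$.

The Gaussian field $x\mapsto\mathbb E_wY(x+w)-e^{-\epsilon^2/4}Y(x)$ lies in $H$, and by these estimates it has variance $O(m^{-1/2})$. By (F1), with high probability its supremum norm is at most $m^{1/3}$ and $\|Y\|_\infty\le m$.

On this event, the inequality on the left of the lemma implies $\mathbb E_wY(X)>y+1$. A variable with values in $[-m,m]$ exceeds its mean minus one with probability at least $1/(2m+1)$. The claim follows. ∎

*Proof of Theorem 3(i).* By Lemma 5(b), it suffices to treat a Gaussian algorithm. We condition on its internal randomness.

*The information collected.* For exact values, apply Gram–Schmidt to the vectors $\phi'(x_t)$ at the successive query points. Replace a redundant query by an arbitrary new direction. This gives orthonormal vectors $e_t$, where $e_t$ is determined by the numbers $g_s=\langle g,e_s\rangle$ with $s<t$. By Gaussian conditioning, the $g_t$ are independent standard Gaussians. The operator $\Pi=\sum_te_te_t^\top$ is a projection of rank at most $D$.

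For noisy values, append the standardized errors to $g$. The $t$-th query is then the vector $(\phi'(x_t),\sigma\mathbf u_t)$, where $\mathbf u_t$ is the $t$-th coordinate vector. Apply Gram–Schmidt in this larger space and define $g_t$ as before. Let $e_t$ now denote the first component of the $t$-th orthonormal vector. Before normalization, that vector has norm at least $\sigma$, and its first component has norm at most one. So $\Pi=\sum_te_te_t^\top$ satisfies $\Pi\preceq I$ and $\operatorname{tr}\Pi\le dD/\sigma^2\le2D$.

In both cases, write
$$e_t(x)=\langle e_t,\phi'(x)\rangle,\qquad v_t(x)=\sum_{s\le t}e_s(x)^2\le1,\qquad\mu(x)=\sum_tg_te_t(x).$$
Given all the $g_t$, the difference $Y(x)-\mu(x)$ is a centered Gaussian of variance at most one.

*Splitting the conditional mean.* Let $\delta_i=e^{-i\sqrt L}$, and let $k$ be the largest index with $\delta_k\ge D^{-1/3}$. Then $\delta_k\le D^{-1/4}$ for large $m$. Write $\mu=\mu_1+\dots+\mu_{k+1}$, where
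$$\mu_i(x)=\sum_tg_te_t(x)\,\mathbf 1[\delta_i<v_t(x)\le\delta_{i-1}]\qquad(i\le k),$$
and $\mu_{k+1}$ collects the terms with $v_t(x)\le\delta_k$.

For $i\le k$, the function $\mu_i$ vanishes outside the random set $S_i=\{x:\langle\phi'(x),\Pi\phi'(x)\rangle\ge\delta_i\}$. By Lemma 8, $\operatorname{vol}(S_i)\le V_i$ for deterministic numbers $V_i$ with
$$V_i^{2/m}=(1+o(1))\frac{4\pi eL}m\,e^{4iL^{-1/4}}.$$
Put $S_{k+1}=\mathbb T^m$ and $V_{k+1}=(2\pi)^m$.

Fix $x$. The coefficient of $g_t$ in $\mu_i(x)$ depends only on $g_1,\dots,g_{t-1}$, and the sum $q$ of the squared coefficients is at most $\delta_{i-1}$. The variable $\exp(\beta\mu_i(x)-\beta^2q/2)$ therefore has mean one. It equals one when $x\notin S_i$, so its integral over the event $x\in S_i$ is $\mathbb P[x\in S_i]$. Taking $\beta=y/\delta_{i-1}$ gives, for $y>0$,
$$\mathbb P[\mu_i(x)>y]\le e^{-y^2/(2\delta_{i-1})}\,\mathbb P[x\in S_i].$$
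Integration over $x$ yields
$$\mathbb E\operatorname{vol}\{\mu_i>y\}\le V_i\,e^{-y^2/(2\delta_{i-1})}.\tag{8}$$

*The value at the output.* Take $X$ as in Lemma 9, with $\epsilon^2=2/\log L$. Its conditional density is at most $1/b(\epsilon)$. Set
$$y_i^2=2\delta_{i-1}\big(\log(V_i/b(\epsilon))+i\sqrt m\big).$$
Then (8) gives $\mathbb P[\mu_i(X)>y_i]\le e^{-i\sqrt m}$. By (1) and (2),
$$y_1^2=m(\log(L\log L)+o(1)),\qquad y_{k+1}=o(1),$$
$$y_i\le C\sqrt{im\log L}\;e^{-(i-1)\sqrt L/2}\qquad(2\le i\le k).$$
In particular, $\sum_{i\ge2}y_i$ is negligible. We also have $\mathbb P[Y(X)-\mu(X)>m^{1/3}]\le e^{-m^{2/3}/2}$. All these probabilities sum to $o(1/m)$. Lemma 9 now shows that, with high probability,
$$Y(\hat\theta)\le e^{1/(2\log L)}\Big(\sum_iy_i+3m^{1/3}\Big)=\sqrt{m\big(\log(L\log L)+1+o(1)\big)}.$$
This proves (i). ∎

*Proof of Theorem 3(iii).* Apply Lemma 7 with $\Omega=\Omega'=\mathbb T^m$. Then $\Xi=\pi m$, which gives the required lower bound on $\mathbb E\max Z$.

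For the upper bound, apply Lemma 9 to a maximizer of $Z$, with $\epsilon^2=2/\log m$. The density bound on $X$ gives
$$\mathbb P[Z(X)>y]\le(2\pi)^me^{-y^2/2}/b(\epsilon).$$
By (2), the right side equals $e^{-\sqrt m}$ for some $y$ with $y^2=m(\log(\pi m\log m)-1+o(1))$. Hence, with high probability,
$$\max Z\le e^{1/(2\log m)}(y+2m^{1/3})=\sqrt{m(\log(\pi m\log m)+o(1))}.$$
The maxima of $Z$ and $F$ have fluctuations $O(1)$ by (F3) and (F2). Their means differ by $o(1)$ by Lemma 5(a). ∎

## 4 CONCLUSION

We determined the energy that black-box optimizers can reach on scrambling circuits with a Haar-random last unitary, for exact evaluations and for shots. The grid of kernel descent is an asymptotically optimal set of queries, and adaptivity saves at most a factor $N^{o(1)}$ of a budget $N$. The reason is Lemma 8: no collection of $D$ queries is informative on a region of essentially larger volume than a ball of radius $\sqrt{2L}$.

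The following questions remain open.

- Our results concern large orders. They do not decide the comparisons at $L=1$ and $L=2$ made in [1].
- We have not shown that the factor $6/7$ for the original kernel is necessary.
- Algorithm 1 minimizes the interpolant globally on $B$. It is not known which energies remain attainable when classical running time is bounded as well.
- It would be useful to replace the last unitary by a shallow random circuit, and to allow generators with more than two eigenvalues.

## APPENDIX

### Proof of Lemma 1

(a) Averaging over $C_m,\dots,C_1$ in turn gives
$$\mathbb E\langle\psi(x)|\psi(z)\rangle=\prod_j\cos\frac{x_j-z_j}2.$$
The overlap is $2\sqrt m$-Lipschitz in these unitaries. It is also a trigonometric polynomial of degree one in each of the $2m$ half-angles. Apply (F2) and (F1) to its centered real and imaginary parts. This gives $\mathbb E\zeta\le Cm\sqrt{(\log m)/d}\le D^{-2+o(1)}$.

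(b) Expanding the rotations gives $\psi(x)=\sum_{S\subseteq[m]}b_S(x)\psi_S$. Here the unit vector $\psi_S$ is obtained by replacing $R_j$ with $G_j$ for $j\in S$, and with $I$ otherwise. The coefficient vectors satisfy $\langle b(x),b(z)\rangle=\prod_j\cos((x_j-z_j)/2)$.

For $S\ne S'$, average over one generator $G_j$ with $j\in S\triangle S'$. For unit vectors $u,v$, the sum of $|\langle u|G|v\rangle|^2$ over all Pauli strings $G$ is $d$. Hence $\mathbb E|\langle\psi_S|\psi_{S'}\rangle|^2\le d/(d^2-1)$. Now $\zeta$ is at most twice the Hilbert–Schmidt distance between the Gram matrix of the $\psi_S$ and the identity. Thus $\mathbb E\zeta\le C2^m/\sqrt d\le C2^{-m/2}$.

In both cases, (1) and Markov's inequality finish the proof. ∎

### An interpolation identity

We combine integration by parts on the unitary group, as in [18], with Gaussian interpolation, as in [15, 19].

Let $(X_k)$ be an orthonormal basis of the Hermitian matrices. Let $\mathcal D_k$ denote differentiation along $M\mapsto e^{itX_k}Me^{-itX_k}$ at $t=0$. We have $\sum_k[X_k,[X_k,M]]=2dM-2\operatorname{tr}(M)I$. Using $\operatorname{tr}M=0$ and $M^2=I$, and writing $\rho_x=|\psi(x)\rangle\langle\psi(x)|$, we obtain
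$$\sum_k\mathcal D_k^2F(x)=-2dF(x),$$
$$\sum_k\mathcal D_kF(x)\,\mathcal D_kF(z)=-d\operatorname{tr}\big([M,\rho_x][M,\rho_z]\big)=2d\,\tau(x,z),$$
where
$$\tau(x,z)=|\langle\psi(x)|\psi(z)\rangle|^2-|\langle\psi(x)|M|\psi(z)\rangle|^2.$$
Let $h$ be a smooth function of finitely many values $F(x_j)$, with bounded first and second derivatives. Integration by parts gives $\mathbb E[F(x)h]=\sum_j\mathbb E[\tau(x,x_j)\partial_jh]$. The same identity holds for $Z$, with $K$ in place of $\tau$.

Take $Z$ independent of $M$, and put $F_\alpha=\sqrt\alpha F+\sqrt{1-\alpha}Z$ and $\Delta=\tau-K$. The two identities give
$$\frac{\partial}{\partial\alpha}\mathbb Eh(F_\alpha)=\frac12\sum_{i,j}\mathbb E\big[\Delta(x_i,x_j)\,\partial_i\partial_jh(F_\alpha)\big].\tag{9}$$
Apply (F2) and (F1) to $\langle\psi(x)|M|\psi(z)\rangle$ as a function of the half-angles. Together with (A), this shows that
$$\mathbb E\|\Delta\|_\infty\le\zeta+Cm(\log m)/d\le2D^{-3/2}.\tag{10}$$

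### Proof of Lemma 5(a)

Lemma 2 gives $\|Tg\|_\infty\le C^m\|g\|_\infty$. By (F1) and (F2), the expected supremum norms of $F$ and $Z$ are at most $C\sqrt{m\log m}$. We can therefore replace each domain by a net of $e^{Cm^2}$ points, changing the expected maxima by $o(1)$.

Next replace the maximum by $\beta^{-1}\log\sum e^{\beta(\cdot)}$ with $\beta=m^3$. This costs $O(1/m)$, and the absolute values of the second derivatives of this function sum to at most $2\beta$.

By Lemma 2, each argument is a linear combination of values of the field, with weights of $\ell^1$-norm at most
$$1+\sqrt D(L+1)e^{L/3}=D^{1/2+o(1)}.$$
By (9) and (10), the two expectations differ by at most $m^3D^{1+o(1)}D^{-3/2}=o(1)$. ∎

### Proof of Lemma 5(b)

We condition on the internal randomness of the algorithm.

*Exact evaluations.* Let $W$ be a Hermitian $d\times d$ matrix with density proportional to $e^{-\operatorname{tr}W^2/2}$. The field $Y(x)=\langle\psi(x)|W|\psi(x)\rangle$ has covariance $|\langle\psi(x)|\psi(z)\rangle|^2$, so it is admissible. Append the output as a last query and put $k=D+1$. It suffices to show that the transcripts for $W$ and for $-\sqrt dM$ have total variation distance $o(1)$.

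Orthonormalize the queried states, adding an arbitrary new vector when a state is redundant. The first $t$ answers are determined by the compression $A_t$ of the unknown matrix to the first $t$ vectors. The next vector is a function of $A_t$.

Passing from one adapted orthonormal basis to the next conjugates the matrix by $I_t\oplus V$, where the unitary $V$ is a function of $A_t$. For a unitarily invariant matrix, this preserves the conditional law given $A_t$. By induction, $A_k$ has the law of a fixed $k\times k$ corner in both models.

For $k\le d/2$, the corner $X$ of a Haar-random projection of rank $d/2$ has density proportional to $\det(X(I-X))^{d/2-k}$ on $0\prec X\prec I$ [20]. The likelihood ratio of the corner of $-\sqrt dM$ to that of $W$ is therefore proportional to
$$h(A)=e^{\operatorname{tr}A^2/2}\det(I-A^2/d)^{d/2-k}\,\mathbf 1[A^2\prec dI].$$
From $\log(1-x)\le-x-x^2/2$ we get $h\le e^{k^3/(d-2k)}$.

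From $\log(1-x)\ge-x-x^2$ on $[0,\frac12]$ we get $h\ge1-\operatorname{tr}A^4/(2d)$. This bound also holds when $A^2/d$ has an eigenvalue above $\frac12$, because its right side is then negative. For the Gaussian corner, $\mathbb E\operatorname{tr}A^4=2k^3+k$.

The normalized likelihood ratio is thus at most $1+O(k^3/d)$. The total variation distance is $O(k^3/d)$, which is $o(1)$ by (A).

*Shots.* Consider an observation $F(x)+\sigma\xi$, where $\xi$ is standard Gaussian. The negative of its sign has mean
$$\operatorname{erf}\big(\sqrt\pi f(x)/2\big)=f(x)+O(|f(x)|^3).$$
With high probability $\|f\|_\infty\le m/\sqrt d$. On this event, simulating all $dD$ shots by such signs costs relative entropy $O(dD\cdot m^6/d^3)=o(1)$. By Pinsker's inequality, we may assume that the algorithm receives these Gaussian observations.

Append $d$ observations at the output. Their average estimates the value there with variance $2/\pi$. It now suffices to show that the transcripts of length $N=d(D+1)$ for $F$ and for $Y=Z$ have total variation distance $o(1)$.

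A fixed transcript $(y_t)$ determines the query points $x_t$. Its density given $F_\alpha$ is proportional to $\prod_te^{-\xi_t^2/2}$, where $\xi_t=(y_t-F_\alpha(x_t))/\sigma$. Apply (9) to this density and integrate the absolute value over all transcripts. This bounds the total variation distance by
$$\sigma^{-2}\sup_\alpha\mathbb E\Big|\sum_{s,t}\Delta(x_s,x_t)(\xi_s\xi_t-\mathbf 1_{s=t})\Big|,\tag{11}$$
where the algorithm is run on $F_\alpha$.

Condition on $M$ and $Z$. The $\xi_t$ are then independent standard Gaussians, and $x_t$ depends only on the earlier ones. The diagonal terms in (11) form a martingale of $L^2$-norm at most $\sqrt{2N}\|\Delta\|_\infty$. The other terms sum to $2\sum_t\xi_tU_t(x_t)$, where
$$U_t=\sum_{s<t}\xi_s\Delta(x_s,\cdot)\in H.$$
The values of $U_t$ are $\sqrt N\|\Delta\|_\infty$-subgaussian. By (F1), this second martingale has $L^2$-norm at most $CN\|\Delta\|_\infty\sqrt{m\log m}$.

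Finally, $N/\sigma^2\le2D$ for large $m$. By (10) and (1), the quantity (11) is at most $CD^{-1/2}\sqrt{m\log m}=o(1)$. ∎
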